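\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\K}{\mathcal{K}}
\newcommand{\Kh}{\hat{\mathcal{K}}}
\newcommand{\Lin}{\mathcal{L}_0}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}

\title{A Short Unified Analysis of Projection-Free Algorithms\\ for Adversarial DR-Submodular Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the $\alpha$-regret bounds of Pedramfar, Nadew, Quinn and Aggarwal (2024) for Frank-Wolfe type algorithms in adversarial continuous DR-submodular optimization. One argument covers monotone and non-monotone functions, all of their constraint classes, stochastic gradient and value oracles, and full-information and (semi-)bandit feedback. We look at a random round and translate its Frank-Wolfe trajectory by a single random vector. The expected reward along the translated trajectory satisfies one scalar inequality, and an induction gives the result. No smoothed or block-averaged objective is needed, and no lemma about submodular functions is imported. The algorithms and assumptions are unchanged, and the stated bounds are recovered with their explicit constants.
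\end{abstract}

\section{Introduction}

In adversarial DR-submodular optimization, a learner repeatedly chooses a point of a convex set and earns the value of an unknown function with diminishing returns. The learner competes with an $\alpha$ fraction of the reward of the best fixed point. \citet{PNQA} gave two projection-free algorithms that together handle four classes of functions and constraints under four kinds of feedback. Their main result, Theorem~1, is an explicit regret bound for Generalized Meta-Frank-Wolfe, for every block length, number of Frank-Wolfe steps and smoothing radius. Their Theorem~2 extends it to (semi-)bandit feedback.

Their proof replaces the rewards by smoothed and block-averaged functions on a shrunk domain. It enlarges the four problem classes so that they contain the shrunk domain, and proves a weighted offline inequality separately for each enlarged class. It also relies on seven lemmas from other papers. We know of no other proof of these theorems. Later work on linearizable functions obtains better rates, but it analyzes different algorithms (see Appendix~\ref{apx:related}).

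In this paper, we leave the rewards alone and move the points at which they are evaluated. On average, the feedback of every oracle is the true gradient of the reward of a random round at a randomly shifted point. If the analysis uses \emph{the same shift for all Frank-Wolfe steps}, then the shifted points are feasible and have exactly the increments of the algorithm's iterates. We can therefore follow the original reward along them.

Our contributions are the following.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item We prove Theorems~1 and~2 of \citet{PNQA} in all cases, for all parameter values and with the stated constants. Beyond elementary calculus, the proof uses only the divergence theorem.
\item As a by-product, we obtain slightly smaller bounds. For monotone functions over general convex sets, the factor $\log(T)^2$ in their rates becomes $\log T$.
\end{enumerate}

The new step is the common shift, which removes the auxiliary objectives and problem classes. The inequalities for DR-submodular functions and the use of an invariant are known ideas. We credit them in Appendix~\ref{apx:related} and prove everything that we use. Table~\ref{tbl:compare} compares the two proofs.

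\begin{table}[h]
\centering\small
\caption{Ingredients of the two proofs.}\label{tbl:compare}
\begin{tabular}{|l|c|c|}
\hline
 & \citet{PNQA} & This paper\\
\hline
Lemmas imported from other papers & seven & none\\
Auxiliary objectives & smoothed, block-averaged & none\\
Auxiliary problem classes & four & none\\
Frank-Wolfe recursions & four, unrolled into weighted sums & one, not unrolled\\
Maximizers used & over the set and the shrunk set & over the set\\
\hline
\end{tabular}
\end{table}

\section{Background and Notation}

Inequalities between vectors and the product $\odot$ are coordinate-wise, $\one$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. The feasible set $\K\subseteq[0,1]^d$ is compact and convex, with diameter $D>0$. We write
\[
\Lin:=\operatorname{span}(\K-\K),\qquad d':=\dim\Lin,\qquad h:=\min_{z\in\K}\|z\|_\infty .
\]
The set $\K$ is \emph{downward-closed} if $0\le x\le y\in\K$ implies $x\in\K$. A differentiable function $F:[0,1]^d\to\mathbb R$ is \emph{DR-submodular} if $x\le y$ implies $\nabla F(x)\ge\nabla F(y)$, and \emph{monotone} if $\nabla F\ge0$. It is \emph{$M_2$-smooth} if $\nabla F$ is $M_2$-Lipschitz. Integrating along a segment then gives
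\begin{equation}\label{eq:smooth}
F(y)\ge F(x)+\ip{\nabla F(x)}{y-x}-\tfrac{M_2}{2}\|y-x\|^2 .
\end{equation}

\subsection{Problem Setup}

An oblivious adversary fixes $F_1,\dots,F_T$. In round $t$ the learner plays $y_t\in\K$ and then queries an oracle for $F_t$. With \emph{full information}, queries may be made anywhere in $\K$. With \emph{semi-bandit} or \emph{bandit} feedback, there is a single gradient or value query, respectively, at $y_t$. The $\alpha$-regret is
\[
\Reg_\alpha:=\alpha\max_{y\in\K}\sum_{t=1}^TF_t(y)-\sum_{t=1}^TF_t(y_t).
\]

\begin{assumption}\label{as:functions}
Each $F_t:[0,1]^d\to[0,M_0]$ is DR-submodular, $M_1$-Lipschitz and $M_2$-smooth. A query at $x$ returns either a vector $\tilde\nabla F_t(x)$ of norm at most $B_1$ (gradient oracle) or a number $\tilde F_t(x)$ of absolute value at most $B_0$ (value oracle). Given the past and the query point, the answer has mean $\nabla F_t(x)$ or $F_t(x)$, respectively.
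\end{assumption}

\section{Algorithms}\label{sec:algorithms}

We restate the algorithms of \citet{PNQA}, numbering the $K$ Frank-Wolfe steps from $0$. There are four cases:
\begin{enumerate}[label=(\Alph*),leftmargin=*,itemsep=0pt]
\item every $F_t$ is monotone and $0\in\K$;
\item $\K$ is downward-closed, and monotonicity is not assumed;
\item every $F_t$ is monotone and $\K$ is general;
\item $\K$ is general, and monotonicity is not assumed.
\end{enumerate}
Fix $c\in\K$ and $r>0$ such that the ball $\mathbb B:=\{c+w: w\in\Lin,\ \|w\|\le r\}$ lies in $\K$. Fix $0\le\delta<r$, with $\delta>0$ for a value oracle, and put
\[
\rho:=\delta/r,\qquad \Kh:=(1-\rho)\K+\rho c .
\]
The starting point $u$ minimizes $\|\cdot\|_\infty$ over $\Kh$. In (A) and (B) it is the least element $u=\rho c$, as in the original paper (see Appendix~\ref{apx:comments}). In (C) and (D) any minimizer may be used. A Frank-Wolfe step is $x\mapsto x+\varepsilon P(x,v)$, with $\varepsilon$ and $P$ as in Table~\ref{tbl:cases}.

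\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.2}
\caption{The four cases. The last three columns are used only in the analysis.}\label{tbl:cases}
\begin{tabular}{|c|c|c|c||c|c|c|}
\hline
Case & $\alpha$ & $\varepsilon$ & $P(x,v)$ & $m$ & $\theta_k$ & $\gamma$\\
\hline
(A) & $1-1/e$ & $1/K$ & $v-u$ & $1$ & $1$ & $0$\\
(B) & $1/e$ & $1/K$ & $(v-u)\odot(\one-x)$ & $1$ & $(1-\varepsilon)^k$ & $0$\\
(C) & $1/2$ & $\log(K)/(2K)$ & $v-x$ & $2$ & $1$ & $1/(2K)$\\
(D) & $(1-h)/4$ & $\log(2)/K$ & $v-x$ & $2$ & $(1-h)(1-\varepsilon)^k$ & $1/(4K)$\\
\hline
\end{tabular}
\end{table}

\subsection{Full Information}

\paragraph{Algorithm 1 (Generalized Meta-Frank-Wolfe).}
Split the rounds into $Q=T/L$ consecutive blocks of length $L$. Maintain online linear maximization algorithms $\mathcal E^{(0)},\dots,\mathcal E^{(K-1)}$ on $\Kh$. In block $q$, do the following.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
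\item Set $x_q^{(0)}=u$. For $0\le k<K$, obtain $v_q^{(k)}\in\Kh$ from $\mathcal E^{(k)}$ and set $x_q^{(k+1)}=x_q^{(k)}+\varepsilon P(x_q^{(k)},v_q^{(k)})$.
\item Draw a fresh uniformly random ordering $t_{q,0},\dots,t_{q,L-1}$ of the rounds of the block. Assign step $k$ to round $t_{q,\,k\bmod L}$.
\item In each round $t$ of the block, play $x_q^{(K)}$. Then, for each step $k$ assigned to $t$, compute
\[
d_q^{(k)}=\begin{cases}
\tilde\nabla F_t(x_q^{(k)}) & \text{with a gradient oracle,}\\[2pt]
\frac{d'}{\delta}\,\tilde F_t(x_q^{(k)}+\delta w)\,w & \text{with a value oracle,}
\end{cases}
\]
where $w$ is a fresh uniform unit vector of $\Lin$. Give $\mathcal E^{(k)}$ the reward vector $g_q^{(k)}$, which is $d_q^{(k)}\odot(\one-x_q^{(k)})$ in (B) and $d_q^{(k)}$ in the other cases.
\end{enumerate}

The linear learners are inputs to the algorithm, and their guarantee is a hypothesis of the theorems.

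\begin{assumption}\label{as:linear}
There is $R\ge0$ such that $\E\sum_{q=1}^Q\ip{g_q^{(k)}}{y-v_q^{(k)}}\le R$ for every $k$ and every fixed $y\in\Kh$.
\end{assumption}

\citet[Remark~4]{PNQA} take $R=CDB\sqrt Q$, the guarantee of Follow-the-Perturbed-Leader \citep{KV}. Here $C$ is the constant of the linear learner and $B$ bounds $\|g_q^{(k)}\|$. One may take $B=B_1$ for a gradient oracle and $B=d'B_0/\delta$ for a value oracle.

Our analysis has three ideas.

\paragraph{1. One shift.}
Let $s$ be uniform in the ball of radius $\delta$ in $\Lin$ for a value oracle, and $s=0$ for a gradient oracle. The algorithm never samples $s$. In a uniformly random round, Assumption~\ref{as:linear} says that the direction chosen at step $k$ is on average within $R/Q$ of the comparator's direction, as measured by the true gradient at $x_q^{(k)}+s$.

\paragraph{2. One inequality.}
At that point, the derivative of the reward $F$ in the direction of a comparator $y$ is at least $\theta_kF(y)$ minus $m$ times the current value, up to an error of order $\rho$. Only this inequality and the numbers in Table~\ref{tbl:cases} carry the differences between the cases into the recursion.

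\paragraph{3. One invariant.}
Let $b_k$ be the approximation ratio that $k$ error-free steps would reach. Each step replaces the expected shortfall from $b_k$ by at most a convex combination of the previous shortfall and a fixed error. So the shortfall never exceeds that error.

\subsection{(Semi-)Bandit Feedback}

\paragraph{Algorithm 2 (Generalized (Semi-)Bandit-Frank-Wolfe).}
Let $K\le L$, so that each round is assigned at most one step. Run Algorithm~1, except that in a round with an assigned step the learner plays that step's query point.

\section{\texorpdfstring{$\alpha$}{alpha}-Regret Guarantees}

The bound of \citet{PNQA} is
\[
\Reg^u:=\bigl(M_0+(3+D)M_1\bigr)\frac{T\delta}{r}+
\begin{cases}
\bigl(8M_0+M_2D^2\log(K)^2\bigr)\frac{T}{8K}+LCDB\sqrt Q\,\log K & \text{in (C),}\\[3pt]
\bigl(M_0+2M_2D^2\bigr)\frac{T}{4K}+LCDB\sqrt Q & \text{otherwise.}
\end{cases}
\]
Our proof produces a single expression for all cases,
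\[
\Reg^*:=\bigl(M_0+(1+D)M_1\bigr)\frac{T\delta}{r}+\gamma M_0T+\frac{\varepsilon M_2D^2T}{2m}+\frac{LR}{m}.
\]

\begin{theorem}\label{thm:full}
Under Assumptions~\ref{as:functions} and~\ref{as:linear}, Algorithm~1 plays and queries only points of $\K$, and $\E[\Reg_\alpha]\le\Reg^*$. If $R=CDB\sqrt Q$, then also $\E[\Reg_\alpha]\le\Reg^u$.
\end{theorem}

Appendix~\ref{apx:full} contains the proof. The original parameter choices, with $K/L=T^\beta$ queries per round, give the following rates. For a gradient oracle and $0\le\beta\le1/2$, taking $\delta=0$ and $K=T^{(1+\beta)/3}$ gives $O(T^{(2-\beta)/3})$. For a value oracle and $0\le\beta\le1/4$, taking $K=1/\delta=T^{(1+\beta)/5}$ gives $O(T^{(4-\beta)/5})$.

\begin{theorem}\label{thm:bandit}
Under Assumptions~\ref{as:functions} and~\ref{as:linear}, Algorithm~2 plays only points of $\K$, and $\E[\Reg_\alpha]\le\Reg^*+M_0QK$. If $R=CDB\sqrt Q$, then also $\E[\Reg_\alpha]\le\Reg^u+M_0QK$.
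\end{theorem}

Appendix~\ref{apx:bandit} contains the proof. The original statement has $2M_0QK$ as its last term. For semi-bandit feedback, $\delta=0$, $K=T^{1/4}$ and $L=T^{1/2}$ give $O(T^{3/4})$. For bandit feedback, $K=1/\delta=T^{1/6}$ and $L=T^{1/3}$ give $O(T^{5/6})$. In case (C), each of these four rates has one additional factor $\log T$.

\begin{thebibliography}{99}\small

\bibitem[Aggarwal(2026)]{Agg}
V.~Aggarwal. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.

\bibitem[Aggarwal and Lu(2026)]{AL}
V.~Aggarwal and Y.~Lu. Online non-monotone DR-submodular maximization beyond $1/e$ with feasible gradient queries. arXiv:2609.02145, 2026.

\bibitem[Bian et~al.(2017a)]{BianA}
A.~Bian, K.~Levy, A.~Krause, and J.~Buhmann. Continuous DR-submodular maximization: Structure and algorithms. In \emph{NeurIPS}, 2017.

\bibitem[Bian et~al.(2017b)]{BianB}
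A.~Bian, B.~Mirzasoleiman, J.~Buhmann, and A.~Krause. Guaranteed non-convex optimization: Submodular maximization over continuous domains. In \emph{AISTATS}, 2017.

\bibitem[Buchbinder and Feldman(2024)]{BF}
N.~Buchbinder and M.~Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. In \emph{STOC}, 2024.

\bibitem[Chen et~al.(2018)]{CHK}
L.~Chen, H.~Hassani, and A.~Karbasi. Online continuous submodular maximization. In \emph{AISTATS}, 2018.

\bibitem[Du(2022)]{Du}
D.~Du. Lyapunov function approach for approximation algorithm design and analysis: with applications in submodular maximization. arXiv:2205.12442, 2022.

\bibitem[D\"urr et~al.(2019)]{Durr}
C.~D\"urr, N.~K. Thang, A.~Srivastav, and L.~Tible. Non-monotone DR-submodular maximization: Approximation and regret guarantees. arXiv:1905.09595, 2019.

\bibitem[Feldman et~al.(2011)]{FNS}
M.~Feldman, J.~Naor, and R.~Schwartz. A unified continuous greedy algorithm for submodular maximization. In \emph{FOCS}, 2011.

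\bibitem[Flaxman et~al.(2005)]{FKM}
A.~Flaxman, A.~Kalai, and H.~B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. In \emph{SODA}, 2005.

\bibitem[Hassani et~al.(2017)]{HSK}
H.~Hassani, M.~Soltanolkotabi, and A.~Karbasi. Gradient methods for submodular maximization. In \emph{NeurIPS}, 2017.

\bibitem[Jadav et~al.(2026)]{Jadav}
H.~Jadav, Y.~Lu, M.~Pedramfar, R.~Singh, and V.~Aggarwal. A unified reduction for delayed online maximization of structured non-concave functions. arXiv:2612.18030, 2026.

\bibitem[Kalai and Vempala(2005)]{KV}
A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71(3):291--307, 2005.

\bibitem[Lu et~al.(2026)]{Lu}
Y.~Lu et~al. Upper-linearizability of online non-monotone DR-submodular maximization over down-closed convex sets. 2026.

\bibitem[Mualem and Feldman(2023)]{MF}
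L.~Mualem and M.~Feldman. Resolving the approximability of offline and online non-monotone DR-submodular maximization over general convex sets. In \emph{AISTATS}, 2023.

\bibitem[Pedramfar and Aggarwal(2024)]{PA}
M.~Pedramfar and V.~Aggarwal. From linear to linearizable optimization: A novel framework with applications to stationary and non-stationary DR-submodular optimization. In \emph{NeurIPS}, 2024. Revised version: arXiv:2405.00065.

\bibitem[Pedramfar et~al.(2023)]{PQA}
M.~Pedramfar, C.~J. Quinn, and V.~Aggarwal. A unified approach for maximizing continuous DR-submodular functions. In \emph{NeurIPS}, 2023.

\bibitem[Pedramfar et~al.(2024)]{PNQA}
M.~Pedramfar, Y.~Y. Nadew, C.~J. Quinn, and V.~Aggarwal. Unified projection-free algorithms for adversarial DR-submodular optimization. In \emph{ICLR}, 2024. arXiv:2403.10063.

\bibitem[Streeter and Golovin(2008)]{SG}
M.~Streeter and D.~Golovin. An online algorithm for maximizing submodular functions. In \emph{NeurIPS}, 2008.

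\bibitem[Zhang et~al.(2019)]{Z19}
M.~Zhang, L.~Chen, H.~Hassani, and A.~Karbasi. Online continuous submodular maximization: From full-information to bandit feedback. In \emph{NeurIPS}, 2019.

\bibitem[Zhang et~al.(2023)]{Z23}
Q.~Zhang, Z.~Deng, Z.~Chen, K.~Zhou, H.~Hu, and Y.~Yang. Online learning for non-monotone DR-submodular maximization: From full information to bandit feedback. In \emph{AISTATS}, 2023.

\end{thebibliography}

\appendix

\section{Details of Related Works}\label{apx:related}

\subsection{Offline DR-submodular maximization}

The update rules and ratios in Table~\ref{tbl:cases} come from \citet{BianB} for (A), from \citet{FNS}, \citet{BianA} and \citet{Z23} for (B), from \citet{PQA} for (C), and from \citet{Durr}, \citet{Du} and \citet{MF} for (D). The works on (B) and (D) also contain the geometric lower bound on $\one-x_k$ that we use in Lemma~\ref{lem:offline}.

Lemma~\ref{lem:dr} is known. Its factor $1-\|z\|_\infty$ goes back to \citet{FNS} and appears in the present form in \citet[Lemma~6]{Z23}. \citet{HSK} split a direction into an increasing and a decreasing part using the join and meet. We use the coordinate-wise probabilistic sum and product instead, as \citet{BF} and \citet{AL} do.

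The closest earlier unification is the Lyapunov framework of \citet{Du}. It treats offline versions of (A), (B) and (D) with exact gradients, by comparing the current value with a time-dependent multiple of the optimum. Our invariant is of this kind.

\subsection{Online DR-submodular maximization}

\citet{SG} introduced the use of one online learner per greedy step, and \citet{CHK} adapted it to continuous functions. Summing over rounds before solving the Frank-Wolfe recursion is also familiar from this line of work; \citet[Appendix~B]{Agg} does so for blocked convex losses. Random permutations of blocks were used by \citet{Z19}. The one-point gradient estimator is that of \citet{FKM}, and the set $\Kh$ is that of \citet{PQA}.

\citet{PA} reduce (A), (C) and (D) to a single online linear learner, and \citet{Lu} do so for (B). \citet{AL} improve the ratio in (B) beyond $1/e$. With projections or separation oracles, these methods have better rates than Algorithms~1 and~2. They use a separate linearization for each class, with an integral surrogate and its estimator in three of the four classes, followed by reductions between feedback models. They do not bound the regret of Algorithms~1 and~2.

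The closest relative of our shift is smoothing with rescaling, from the revised version of \citet{PA}; see also \citet[Section~5]{Jadav}. In our notation, it defines the new objective $x\mapsto\E F((1-\rho)x+\rho\xi)$, with $\xi$ uniform in $\mathbb B$, and runs a base algorithm for this objective on $\K$. Our shifted points have the same form. Algorithm~1, however, is not in general such a rescaled algorithm, because neither the update in (B) nor the choice of $u$ in (C) and (D) commutes with the rescaling.

\section{Comments on previous results in literature}\label{apx:comments}

\paragraph{Starting point.}
When $0\in\K$, Lemma~3 of \citet{PNQA} identifies the minimizer of $\|\cdot\|_\infty$ over $\Kh$ as $\rho c$, and their proof uses that this is the least element of $\Kh$. There can be other minimizers, so we have made this choice explicit. With arbitrary tie-breaking the algorithm need not be feasible. For example, in (B) take $\K=\{x\in[0,1]^3:x_2+x_3\le\frac12\}$, $c=(0.9,0.2,0.2)$, $\rho=\frac12$ and $K=1$. The minimizer $u=(0.45,0.35,0.1)$ and the point $v=(0.45,0.1,0.35)\in\Kh$ produce $(0.45,0.1875,0.325)\notin\K$.

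\paragraph{Domain of the smoothed function.}
The original offline lemma evaluates its function at joins and similar points outside the feasible set. It is applied to a smoothed function that need not be defined there. This issue does not arise below, since we only evaluate the functions $F_t$, which are defined on the whole cube.

\section{Useful Lemmas}

The first lemma is our only use of DR-submodularity.

\begin{lemma}\label{lem:dr}
Let $F\ge0$ be DR-submodular on $[0,1]^d$ and let $y,z\in[0,1]^d$. Suppose that $\theta\le1-\|z\|_\infty$, or that $F$ is monotone and $\theta\le1$. Then
\begin{align}
\ip{\nabla F(z)}{y\odot(\one-z)}&\ge\theta F(y)-F(z),\label{eq:up}\\
\ip{\nabla F(z)}{y-z}&\ge\theta F(y)-2F(z).\label{eq:both}
\end{align}
\end{lemma}

\begin{proof}
On a segment with comparable endpoints, $F$ has non-increasing derivative and is therefore concave. Let $a:=z+y\odot(\one-z)=y+z\odot(\one-y)$. Since $z\odot y\le z\le a\le\one$, the tangent bounds at $z$ give
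\[
\ip{\nabla F(z)}{y\odot(\one-z)}\ge F(a)-F(z),\qquad
\ip{\nabla F(z)}{z\odot y-z}\ge F(z\odot y)-F(z)\ge-F(z).
\]
The two directions add up to $y-z$, so it suffices to show $F(a)\ge\theta F(y)$. This is clear if $F$ is monotone or $z=0$. Otherwise let $\mu:=\|z\|_\infty$ and $a':=y+(z/\mu)\odot(\one-y)$. Then $y\le a'\le\one$ and $a=(1-\mu)y+\mu a'$, so $F(a)\ge(1-\mu)F(y)+\mu F(a')\ge\theta F(y)$.
\end{proof}

The second lemma computes the approximation ratios. Note that $0\le m\varepsilon\le1$, except in (D) with $K=1$.

\begin{lemma}\label{lem:ratio}
Suppose $m\varepsilon\le1$. Let $b_0=0$ and $b_{k+1}=(1-m\varepsilon)b_k+\varepsilon\theta_k$. Then $b_K\ge\alpha-\gamma$.
\end{lemma}

\begin{proof}
By induction, for $k\ge1$ the value of $b_k$ in (A), (B), (C) and (D) is, respectively,
\[
1-(1-\varepsilon)^k,\qquad k\varepsilon(1-\varepsilon)^{k-1},\qquad \tfrac12\bigl(1-(1-2\varepsilon)^k\bigr),\qquad (1-h)\bigl((1-\varepsilon)^k-(1-2\varepsilon)^k\bigr),
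\]
where $0^0=1$. Cases (A) and (B) follow from $(1-\frac1K)^K\le\frac1e\le(1-\frac1K)^{K-1}$. Next, $(1-2\varepsilon)^K\le e^{-2\varepsilon K}$, which equals $\frac1K$ in (C) and $\frac14$ in (D). In (D) we also use $1-\varepsilon\ge e^{-\varepsilon}(1-\varepsilon^2)$ and $\log(2)^2<\frac12$, which give $(1-\varepsilon)^K\ge\frac12(1-K\varepsilon^2)\ge\frac12-\frac1{4K}$.
\end{proof}

\section{Offline}

Here we apply Lemma~\ref{lem:dr} along a shifted trajectory. The error will be
\[
\Delta:=\rho M_0+(\rho D+\delta)M_1\ \text{ in (B)},\qquad \Delta:=\rho M_0+\tfrac12\rho DM_1\ \text{ otherwise}.
\]
Since $\mathbb B\subseteq\K$, we have $2r\le D$. In (B), downward-closedness implies that $\Lin$ is spanned by coordinate vectors, and then $\mathbb B\subseteq[0,1]^d$ gives $2r\le1$. As $\delta=\rho r$, in every case
\begin{equation}\label{eq:Delta}
\Delta+\delta M_1\le\rho\bigl(M_0+(1+D)M_1\bigr).
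\end{equation}

\begin{lemma}\label{lem:offline}
Let $F$ be one of the $F_t$, and let $y\in\K$, $\xi\in\mathbb B$ and $v_0,\dots,v_{K-1}\in\Kh$. Put
\[
\hat y:=(1-\rho)y+\rho c,\quad s:=\rho(\xi-c),\quad x_0:=u,\quad x_{k+1}:=x_k+\varepsilon P(x_k,v_k),\quad z_k:=x_k+s .
\]
Then $x_k\in\Kh$ and $z_k\in\K$ for $k\le K$. For $k<K$, we have $\|P(x_k,v_k)\|\le D$ and
\begin{equation}\label{eq:offline}
\ip{\nabla F(z_k)}{P(x_k,\hat y)}\ge\theta_kF(y)-m\bigl(F(z_k)+\Delta\bigr).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Feasibility.} In (C) and (D), each step is a convex combination of points of $\Kh$. In (A) and (B), $\Kh=u+(1-\rho)\K$. Inductively, each $P(x_j,v_j)$ with $j<k$ lies in $(1-\rho)\K$, where (B) uses downward-closedness. The vector $x_k-u$ is the average of these $k$ vectors and $K-k$ zeros, so it also lies in $(1-\rho)\K$. In all cases $x_k\in\Kh$, and $P(x_k,v_k)$ is a difference of two points of $\K$. Writing $x_k=(1-\rho)x+\rho c$ with $x\in\K$, we get $z_k=(1-\rho)x+\rho\xi\in\K$.

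\emph{Lemma~\ref{lem:dr} applies at $z_k$ with $\theta=\theta_k-m\rho$.} This needs proof only in (B) and (D). There $P(x,v)\le\one-x$ for $x,v\in\Kh$, so $\one-x_k\ge(1-\varepsilon)^k(\one-u)$. Also $s\le\rho(\one-c)$. Hence
\[
\one-z_k\ge(1-\varepsilon)^k(\one-u)-\rho(\one-c)\ge(\theta_k-m\rho)\one .
\]
The last step uses $u=\rho c$ in (B), and $\|u\|_\infty\le(1-\rho)h+\rho\|c\|_\infty\le h+\rho$ in (D).

\emph{The direction.} By the definitions,
\[
P(x_k,\hat y)=\begin{cases}
(1-\rho)y & \text{in (A),}\\
y\odot(\one-z_k)+y\odot\bigl(s-\rho(\one-x_k)\bigr) & \text{in (B),}\\
(y-z_k)+\rho(\xi-y) & \text{in (C) and (D).}
\end{cases}
\]
In (A), $\nabla F\ge0$ and $y\ge y\odot(\one-z_k)$. So by (\ref{eq:up}) with $\theta=1$, the left side of (\ref{eq:offline}) is at least $(1-\rho)(F(y)-F(z_k))\ge F(y)-F(z_k)-\rho M_0$.

In the other cases, (\ref{eq:up}) or (\ref{eq:both}) shows that the first summand contributes at least $\theta_kF(y)-m\rho M_0-mF(z_k)$. The second summand has norm at most $\delta+\rho D$ in (B), since $\|s\|\le\delta$ and $\|y\|\le D$, and at most $\rho D$ in (C) and (D). As $\|\nabla F\|\le M_1$, this proves (\ref{eq:offline}).
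\end{proof}

\section{Proof of Theorem~\ref{thm:full}}\label{apx:full}

\begin{proof}
By Lemma~\ref{lem:offline}, the iterates lie in $\Kh\subseteq\K$. Taking $\xi=c+rw$ there shows that the value queries are feasible too. In (D) with $K=1$, we have $\Reg_\alpha\le M_0T/4\le\Reg^*$. So for the first bound we may assume $m\varepsilon\le1$.

Let $y$ maximize $\sum_tF_t$ over $\K$, and put $\OPT:=\frac1T\sum_tF_t(y)\in[0,M_0]$. Independently of each other and of the run, draw a uniform round $\tau$ and a point $\xi$, where $\xi$ is uniform in $\mathbb B$ for a value oracle and $\xi=c$ for a gradient oracle. Write $F:=F_\tau$, and let $x_k$ and $v_k$ be the iterates and learner outputs of the block containing $\tau$. Define $\hat y$, $s$ and $z_k$ as in Lemma~\ref{lem:offline}.

\emph{Step 1: the feedback.} For a value oracle, $s$ is uniform in the ball of radius $\delta$ in $\Lin$, whose surface-to-volume ratio is $d'/\delta$. For $x\in\Kh$ and $p\in\Lin$, the divergence theorem for the field $s\mapsto F_t(x+s)\,p$ on this ball gives
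\[
\tfrac{d'}{\delta}\,\E_w\bigl[F_t(x+\delta w)\ip{w}{p}\bigr]=\E_s\ip{\nabla F_t(x+s)}{p}.
\]
Thus, for either oracle, an estimate formed at $x$ in round $t$ has expected inner product $\E_s\ip{\nabla F_t(x+s)}{p}$ with any fixed $p\in\Lin$.

Fix $q$ and $k$, and let $p:=P(x_q^{(k)},\hat y)-P(x_q^{(k)},v_q^{(k)})$. This vector is $(\hat y-v_q^{(k)})\odot(\one-x_q^{(k)})$ in (B), where $\Lin$ is a coordinate subspace, and $\hat y-v_q^{(k)}$ otherwise. So $p\in\Lin$ and $\ip{g_q^{(k)}}{\hat y-v_q^{(k)}}=\ip{d_q^{(k)}}{p}$. Condition on everything that precedes the random ordering of block $q$. Then $x_q^{(k)}$ and $p$ are fixed, and the round assigned to step $k$ is uniform in the block. Therefore
\[
\E\ip{g_q^{(k)}}{\hat y-v_q^{(k)}}=\frac1L\sum_{t\text{ in block }q}\E\ip{\nabla F_t(x_q^{(k)}+s)}{p}.
\]
Averaging over $q$ and using Assumption~\ref{as:linear}, we obtain
\begin{equation}\label{eq:learn}
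\E\ip{\nabla F(z_k)}{P(x_k,\hat y)-P(x_k,v_k)}\le R/Q .
\end{equation}

\emph{Step 2: the invariant.} The shift does not depend on $k$, so $z_{k+1}-z_k=\varepsilon P(x_k,v_k)$. By (\ref{eq:smooth}), (\ref{eq:learn}) and (\ref{eq:offline}),
\begin{align*}
\E F(z_{k+1})
&\ge\E F(z_k)+\varepsilon\,\E\ip{\nabla F(z_k)}{P(x_k,\hat y)}-\frac{\varepsilon R}{Q}-\frac{\varepsilon^2M_2D^2}{2}\\
&\ge(1-m\varepsilon)\,\E F(z_k)+\varepsilon\theta_k\OPT-m\varepsilon\Lambda,
\qquad\text{where}\quad \Lambda:=\Delta+\frac{R}{mQ}+\frac{\varepsilon M_2D^2}{2m}.
\end{align*}
With $b_k$ from Lemma~\ref{lem:ratio}, the shortfall $e_k:=b_k\OPT-\E F(z_k)$ therefore satisfies
\[
e_{k+1}\le(1-m\varepsilon)\,e_k+m\varepsilon\,\Lambda .
\]
Since $e_0\le0\le\Lambda$, induction gives $e_K\le\Lambda$. The action in round $\tau$ is $x_K$, and $\|x_K-z_K\|\le\delta$. By Lemma~\ref{lem:ratio} and (\ref{eq:Delta}),
\[
\frac{\E[\Reg_\alpha]}{T}=\alpha\,\OPT-\E F(x_K)\le(\alpha-b_K)\OPT+e_K+\delta M_1\le\gamma M_0+\Lambda+\delta M_1\le\frac{\Reg^*}{T}.
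\]

Finally, let $R=CDB\sqrt Q$. Substituting Table~\ref{tbl:cases} shows that $\Reg^*\le\Reg^u$ term by term in (A), (B) and (D), and also in (C) when $\log K\ge1$. In (C) with $K\le2$, we have directly $\Reg_\alpha\le M_0T/2\le M_0T/K\le\Reg^u$.
\end{proof}

\section{Proof of Theorem~\ref{thm:bandit}}\label{apx:bandit}

\begin{proof}
Run Algorithms~1 and~2 with the same randomness. They make the same feasible queries and have the same iterates. Their actions differ in at most $QK$ rounds, and in each such round the rewards differ by at most $M_0$. Both bounds now follow from Theorem~\ref{thm:full}.
\end{proof}

\end{document}
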